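# Performatively Valid Recourse Invalidates Its Own Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse explanations tell rejected applicants what to change in order to be accepted. Recommendations that act only on causes of the target can leave the optimal predictor intact, and have therefore been advocated as the kind of recourse that survives retraining. But they are computed from a causal model, which is also learned from applicant data. We ask what happens when that model is relearned. First, in linear Gaussian models on any graph, successful recourse on causes preserves the predictor but not the law of the target given its parents, so invariant causal prediction reports effects as causes. Second, the standard assumption that keeps the predictor stable also implies that no experiment on causes can expose this error. Third, even when the graph is known, re-estimating a causal effect creates a feedback loop, for which we give an exact convergence criterion in linear models. When half of a Gaussian population is rejected and moved to the decision boundary, the estimates converge from every start if and only if the regressors explain at least $2/\pi$ of the variance of the score. Below a second threshold, the estimate has the wrong sign infinitely often from almost every start, and the advice then makes applicants less qualified.

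## 1 Introduction

People who are turned down by an automated decision system want to know what they can do about it. Recourse explanations answer with an action (Wachter et al., 2017; Karimi et al., 2021). Once many people take such actions, the data change, and a retrained classifier may no longer honor the advice. König et al. (2025) call recourse *performatively valid* if this does not happen. They prove validity in linear models, among others, for recourse that intervenes only on causes of the target. On this basis they recommend improvement-focused causal recourse (ICR; König et al., 2023).

ICR relies on two learned objects: a predictor and a causal model. The existing analysis retrains the first and holds the second fixed. Yet both come from applicant records, and a provider who refreshes one has reason to refresh the other. *Does the causal model behind recourse survive the recourse it produces?*

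Consider an agency that screens translators. Hours of coursework $X_C$ cause skill $Y$, and skill causes a test score $X_E$:

$$X_C\ \text{(coursework)}\;\longrightarrow\;Y\ \text{(skill)}\;\longrightarrow\;X_E\ \text{(test score)}.$$

ICR tells each rejected applicant to take just enough coursework to become qualified with a prescribed probability. The advice works, and the predictor stays correct. However, applicants with little talent are sent to the most courses, so coursework looks less useful in the new records. The relation between skill and its cause has shifted, while the relation between skill and *both* features has not. An analyst who regards stable relations as causal will conclude that the test score causes skill.

**Contributions.** Section 4 formalizes the performative effect of recourse on the causal model. In Section 5, we bound the improvement that any policy can achieve while preserving the law of the target given its parents (Theorem 1). We then determine all invariant feature sets in linear Gaussian models (Theorem 2), and tie the stability of the predictor to the existence of an indistinguishable model in which effects are causes (Theorem 3). In Section 6, we grant the provider the true graph. We characterize when refitting the causal effect converges (Theorem 4), and derive sharp thresholds for oscillation and for harmful advice (Theorem 5).

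## 2 Related Work

**Recourse and retraining:** Altmeyer et al. (2023) simulate the shifts caused by recourse, and Fokkema et al. (2024) study their effect on accuracy. Our setting is that of König et al. (2025), who observe that actions can leak unobserved noise into the features. Avasarala et al. (2026) give sufficient conditions for retraining a predictor to converge, in the sense of Perdomo et al. (2020), with the causal effects held fixed. Plečko et al. (2026) infer the outcome of a given action under stability conditions on the noise, or from paired records. We study the case in which the causal model that selects the actions is relearned from their results.

**Invariance and causality:** Invariant causal prediction (ICP) finds causes by searching for conditional distributions that agree across environments (Peters et al., 2016). Invariant sets are known to be able to contain effects *in addition to* the parents (Pfister et al., 2021; König et al., 2021). This is harmless for ICP as long as the parents alone remain invariant. We show that under recourse they do not. Theorem 3 extends the usual quantile construction for reversing an arrow (Peters et al., 2017) from observational data to paired interventional data.

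**Learning under feedback:** That a successful policy masks its own effect is a classical observation (Kareken and Solow, 1963). It can reverse a regression slope (McLeay and Tenreyro, 2020), sustain false beliefs (Sargent, 1999), and mislead causal discovery (Blom and Mooij, 2023). We borrow this intuition; our contribution is the exact results for recourse. Strategic responses can also help to identify causal effects, if the learner exploits variation in the deployed rule (Shavit et al., 2020; Harris et al., 2022).

## 3 Preliminaries

An applicant has features $X$, a real-valued qualification $Y$, and a label $L=\mathbb 1[Y\ge0]$. Let $h(x)=P(L=1\mid X=x)$. The applicant is accepted if $h(X)\ge t_c$, where $t_c\in(0,1)$. Both decisions have positive probability.

**Causal model.** The data come from an acyclic structural causal model (SCM) with independent real-valued noise variables. We collect the descendants of $Y$ in $X_E$, the *effects*, and all other features in $X_C$, the *causes* for short. Thus
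$$Y=f_Y(X_C,U_Y),\qquad X_E=f_E(X_C,Y,U_E).$$
Write $Y_c$ and $E_c$ for the values of $Y$ and $X_E$ under $\mathrm{do}(X_C=c)$. The following condition is due to König et al. (2025). Every linear SCM satisfies it.

**Assumption 1 (Invertible aggregated noise).** There is a function $W$ of $(U_Y,U_E)$, and there are measurable maps $f_{\rm agg},f_{\rm agg}^{-1}$, such that $E_c=f_{\rm agg}(c,W)$ and $W=f_{\rm agg}^{-1}(c,E_c)$ for all $c$.

A *linear Gaussian SCM* has affine equations, nonzero edge weights and positive noise variances. In such a model $Y\mid X\sim\mathcal N(s(X),\tau^2)$ for an affine *score* $s$. Acceptance means $s(X)\ge s_c:=\tau\Phi^{-1}(t_c)$.

**Recourse methods.** A *policy* chooses an intervention $A$, possibly empty, using $X$ and independent randomness. The noise stays the same, and $(X^p,Y^p)$ denotes the result. A *cause policy* intervenes only on $X_C$. A *recourse policy* leaves accepted applicants unchanged. Individualized ICR recommends the cheapest intervention on causes with $P(Y^p\ge0\mid X=x)\ge t_r$, where $t_c\le t_r<1$. Rejected applicants implement it independently with probability $\eta\in(0,1]$.

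## 4 Performativity of the Causal Model

**Records after recourse.** The provider observes the population distribution $Q$ of features and qualification in its records. We consider two ways of keeping them.

- *Overwritten records* hold the current state of each applicant, so $Q$ is the law of $(X^p,Y^p)$.
- *Appended records* add reapplications as new entries, as in König et al. (2025). For some $\alpha\in(0,1)$,
$$Q=\alpha P(X,Y)+(1-\alpha)\,P(X^p,Y^p\mid\text{recourse implemented}).$$

Overwritten records count everyone exactly once, so distortions in them cannot be attributed to sample selection.

**Definition 1 (Invariance).** For a feature set $S$, fix a version $K_S$ of the pre-recourse law of $Y$ given $X_S$. In Gaussian models we take the continuous version. The set $S$ is *invariant* if $Q(dx_S,dy)=Q(dx_S)\,K_S(dy\mid x_S)$.

If the set of all features is invariant, the optimal classifier does not change, and recourse is performatively valid. If the parent set $\mathrm{pa}(Y)$ is invariant, the causal mechanism of $Y$ can still be read off the records. We show next that successful recourse can keep the first property while necessarily losing the second.

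## 5 Recourse on Causes Makes Effects Look Like Causes

### 5.1 Improvement breaks the invariance of the causal mechanism

Among applicants with the same $X_S$, consider the qualification level that is least likely to be rejected. Its average rejection rate is
$$\varepsilon_S=\mathbb E\Big[\operatorname*{ess\,inf}_{y\sim K_S(\cdot\mid X_S)}P(\text{rejected}\mid X_S,Y=y)\Big].$$

**Theorem 1 (Invariance limits improvement).** *Consider any SCM, any recourse policy, and overwritten records. If $S$ is invariant, the laws of $(X_S^p,Y^p)$ and $(X_S,Y)$ are within total variation distance $\varepsilon_S$. In particular,*
$$|P(Y^p\ge0)-P(Y\ge0)|\le\varepsilon_S.$$

Suppose that, whatever their coursework, sufficiently skilled translators are almost always accepted because of their test scores. Then $\varepsilon_{\mathrm{pa}(Y)}=0$. *Every* policy that raises the share of qualified applicants therefore changes the observed relation between coursework and skill. Randomizing the advice does not help. In Gaussian models, this yields a full description of the invariant sets.

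**Theorem 2 (Invariant sets contain effects).** *Consider a linear Gaussian SCM in which $Y$ has a child, and let $B$ be the set of features with nonzero coefficient in $s$. Take a recourse policy that intervenes only on causes, and suppose that either*

1. *records are overwritten and the policy changes the share of qualified applicants, or*
2. *records are appended and the original classifier accepts everyone who implements recourse.*

*Then $S$ is invariant if and only if $S\supseteq B$. The set $B$ always contains a child of $Y$. For almost all edge weights, it is the entire Markov blanket of $Y$.*

Individualized ICR meets the condition for both kinds of records. Given data from before and after recourse, population ICP returns the intersection of the invariant sets, which is $B$. **It thus declares an effect to be a cause, although nobody intervened on the target or on any effect.** The guarantee of ICP requires $U_Y$ to be independent of the parents, with the same law in every environment, and recourse violates this requirement.

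### 5.2 A stable predictor hides the causal direction

A provider might hope to correct this error by linking each applicant's records, or by experimenting with the advice.

**Definition 2 (Reversed twin).** A *reversed twin* is an SCM with independent noise, the same equations for the causes, and
$$X_E=g_E(X_C,\tilde U_E),\qquad Y=g_Y(X_C,X_E,\tilde U_Y),$$
that produces the true law of $(X,Y,A,X^p,Y^p)$ under every cause policy.

Call an SCM *stable* if a single kernel $K$ gives the law of $Y^p$ given $X^p$ under every cause policy, whichever applicants the policy addresses.

**Theorem 3 (Stability and reversibility).**

1. *An SCM with a reversed twin is stable. Moreover, $Y^p$ given $(X,A,X^p)$ has law $K(\cdot\mid X^p)$.*
2. *Under Assumption 1, a reversed twin exists.*
3. *Suppose that each $f_Y(c,\cdot)$ is injective, and that $X_C$ and $X_C^p$ range over a countable set whose points all have positive pre-recourse probability. Then the SCM is stable if and only if it has a reversed twin.*

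In the twin, $\tilde U_Y$ is independent of $X$. The twin therefore predicts that setting the effects to $e'$ qualifies an applicant with probability $h(x_C,e')$. For a rejected applicant, the true probability is still $h(x)<t_c$. So ICR computed from the twin certifies every manipulation of the effects that lifts $h$ to $t_r$. Excluding the twin requires an intervention on effects, or further assumptions such as temporal order, faithfulness or a restricted functional form.

## 6 Refitting the Causal Effect May Reverse the Advice

### 6.1 A model of the refitting loop

We now assume that the provider knows the graph. The SCM is linear, and its noise variables have densities and finite variances. One cause $X_J$ is actionable, with total effect $\beta\ne0$ on $Y$. Let $Z$ be any set of other features that contains the parents of $X_J$ and none of its descendants. The provider estimates $\beta$ by the coefficient $b$ of $X_J$ in the least-squares regression of $Y$ on $(1,X_J,Z)$. Before recourse, this gives $b=\beta$.

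A rejected applicant has the *deficit*
$$D(x)=\min\{d:P(Y+d\ge0\mid X=x)\ge t_r\}>0.$$
ICR recommends changing $X_J$ by $D(x)/b$. The deficit and the classifier depend only on the law of $Y$ given $X$, which stays correct by Theorem 3. Only $b$ can go wrong.

Write $r=b/\beta$. The advice changes $Y$ by $D(x)/r$, with the following consequences.

- If $0<r<1$, the promise is kept, but applicants make $1/r$ times the necessary change.
- If $r>1$, applicants miss the promised success probability.
- If $r<0$, everyone who follows the advice becomes less qualified and is rejected again.

In each round, a fresh cohort receives advice, and $b$ is refitted on that cohort's records. For a random record, let $(X,Y)$ be the applicant's pre-recourse values and put $F=\beta X_J$. Put $G=D(X)$ if the record reflects implemented advice, and $G=0$ otherwise. The law of $(X,Y,G)$ does not depend on $r$. Let $\langle\cdot,\cdot\rangle$ denote covariance under this law after linearly regressing out $Z$. Then $r_{k+1}=T(r_k)$, where
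$$T(r)=\frac{\langle rF+G,\;rY+G\rangle}{\langle rF+G,\;rF+G\rangle}=\frac{q_0+n_1r+n_2r^2}{q_0+q_1r+q_2r^2}=:\frac{N(r)}{M(r)}.\tag{1}$$
The second expression defines the coefficients by expansion. If $r=0$, no advice is feasible and the refit returns the truth, in agreement with $T(0)=1$. Define
$$\Delta=q_0q_2+n_2(q_1+n_2),\qquad u=1-\frac{(q_1+n_2)N(1)}{\Delta},\qquad v=\frac{q_0N(1)}{\Delta}.$$
Appendix B shows that $M$ and $\Delta$ are positive.

**Theorem 4 (Exact convergence criterion).** *For either kind of records, the following hold.*

1. *The estimates converge from every initial value if and only if $u^2\le4v$. Otherwise, the roots of $t^2-ut+v$ form the unique cycle of period two.*
2. *Suppose that one refit starting from the truth has the wrong sign, that is, $T(1)<0$. Then for all but countably many initial values, $r_k\notin[0,1]$ in infinitely many rounds.*
3. *Suppose that the noise is Gaussian, records are overwritten, and $Y$ has a child. Then every fixed point lies in $(0,1)$, and the conclusion of part 2 strengthens to $r_k<0$ in infinitely many rounds.*

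*Proof (sketch).* A quadratic rational map has at most one cycle of period two (see Milnor, 1993), and we compute it. Without such a cycle, all orbits converge. If $T(1)<0$, the two points of the cycle have opposite signs, which forces almost all orbits to keep leaving $[0,1]$. ∎

By part 3, the true model is never a fixed point in the Gaussian case with overwritten records. Any model on which the provider settles demands too much of applicants.

### 6.2 Sharp thresholds in Gaussian models

Let $\kappa$ be the share of the pre-recourse variance of $s(X)$ that is explained by $(X_J,Z)$. Let $\rho\le\kappa$ be the part of this share that $X_J$ adds to $Z$. If $Z$ is empty, then $\rho=\kappa$.

**Theorem 5 (The $2/\pi$ threshold).** *Consider any linear Gaussian SCM in which $Y$ has a child. Suppose that half of the applicants are rejected, all of them implement ICR with $t_r=t_c$, and records are overwritten.*

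1. *If $\kappa\ge2/\pi$, the estimates converge from every initial value to a limit in $(0,1)$.*
2. *If $\kappa<2/\pi$, they converge from only countably many initial values.*
3. *If $\kappa+\rho<2/\pi$, the first refit from the truth has the wrong sign. From all but countably many initial values, the sign is wrong in infinitely many rounds. If $\kappa+\rho\ge2/\pi$, estimates that start in $[0,1]$ stay there.*

**Example 1 (Valid recourse, harmful refit).** Let $X_C,U_Y,U_E$ be independent standard normal variables, with $Y=\beta X_C+U_Y$, $X_E=Y+U_E$, and $t_c=t_r=1/2$. Then $s(x)=(\beta x_C+x_E)/2$ and $\kappa=\rho=\beta^2/(\beta^2+1/2)$. One refit from the truth gives $T(1)=(\pi\rho-1)/(\pi-1)$. Up to the exceptional initial values in Theorem 5, estimates started in $[0,1]$ behave as follows.

| Strength of the cause | Behavior under refitting |
|---|---|
| $\beta^2\ge1/(\pi-2)$ | They converge to an underestimate. |
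| $1/(2\pi-2)\le\beta^2<1/(\pi-2)$ | They never converge and never change sign. |
| $\beta^2<1/(2\pi-2)$ | They have the wrong sign infinitely often. |

For $\beta=1$, these are the equations of the Gaussian example of König et al. (2025). The first refit retains 51% of the true effect, so the next cohort is asked for almost twice the necessary change. For $\beta=0.4$, we get $T(1)\approx-0.11$. The next recommendations point in the wrong direction and are nine times too large. The predictor is exactly correct throughout.

Sign reversal also occurs with appended records, for any share of reapplicants.

**Proposition 1 (Sign reversal with appended records).** *Consider a linear Gaussian SCM in which $X_J$ has no parents, and let $Z$ be empty. Standardize the score to mean zero and variance one. On this scale, let $\theta$ be the score targeted by ICR, and let $-\mu$ be the mean score of rejected applicants. With appended records, $T(1)<0$ if and only if*
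$$\theta<0\qquad\text{and}\qquad\rho<\frac{(1-\alpha)|\theta|(\mu-|\theta|)}{1+(1-\alpha)|\theta|\mu}.$$
*The right-hand side is positive whenever $\theta<0$.*

For instance, suppose that 20% are rejected, $t_r=t_c$, and one third of the records are reapplications. The sign then flips if the actionable cause explains less than about 11% of the variance of the score.

## 7 Discussion and Future Work

A stable predictor does not ensure that recourse keeps working once its causal model is relearned. Recourse on causes changes the observed causal mechanism, makes effects pass the invariance test, and can reverse the estimated effect of the recommended action. Checking the calibration of the predictor reveals none of this.

Our results concern population distributions with persistent noise and an observed qualification. Section 6 further assumes one actionable feature and refitting on the latest cohort. With several actionable features, the direction of the advice can also rotate, and our one-dimensional argument does not apply. We leave this case open, together with finite samples and refitting on accumulated records.

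**Practical Insight.** Providers should keep each applicant's pre-recourse record and log the advice they gave. In the models studied here, post-recourse records are safe for training the predictor. Causal effects should be estimated from first applications, from changes within applicants, or with the advice rule as an instrument (cf. Harris et al., 2022). Stability under recourse on causes should not be taken as evidence that a feature is causal.

## A Proofs of Section 5

### A.1 Proof of Theorem 1

Let $P_S$ and $Q_S$ be the laws of $X_S$ and $X_S^p$, and let $a(x,y)=P(\text{accepted}\mid X_S=x,Y=y)$. Accepted applicants keep their records, so invariance gives the inequality of measures
$$Q_S(dx)\,K_S(dy\mid x)\ \ge\ a(x,y)\,P_S(dx)\,K_S(dy\mid x).$$
Write $Q_S=fP_S+Q_\perp$, where $Q_\perp$ is carried by a $P_S$-null set. Restricting to the complement of that set gives $f(x)\ge a(x,y)$ for $P_S\otimes K_S$-almost all $(x,y)$.

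Let $\bar a(x)$ be the essential supremum of $a(x,\cdot)$ under $K_S(\cdot\mid x)$. It is measurable, being a limit of $L^n$ norms. By Fubini's theorem, $f\ge\bar a$ holds $P_S$-almost everywhere. Hence
$$\mathrm{TV}(P_S,Q_S)=\int(1-f)_+\,dP_S\le\int(1-\bar a)\,dP_S=\varepsilon_S.$$
The two joint laws share the kernel $K_S$, so they are at the same distance. ∎

### A.2 Proof of Theorem 2

**Step 1 (The set $B$).** Center the noise variables and denote their variances by $\sigma_j^2$. Solving each structural equation for its noise makes $u_j$ an affine function of $(x,y)$. Up to a constant, the joint log-density is $-\sum_ju_j^2/(2\sigma_j^2)$, where the sum includes $Y$. Let $\lambda_j$ be the weight of $Y\to X_j$. Differentiating in $y$ gives, for all $(x,y)$,
$$\frac{y-s(x)}{\tau^2}=\frac{u_Y}{\sigma_Y^2}-\sum_{j\in\mathrm{ch}(Y)}\frac{\lambda_ju_j}{\sigma_j^2}.\tag{2}$$
Let $j$ be the last child of $Y$ in a topological order. On the right, $x_j$ occurs only in $u_j$, so $j\in B$. Only members of the Markov blanket occur on the right, and each has a coefficient that is a nonzero polynomial in the edge weights. This proves the claims about $B$.

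**Step 2 (Supersets of $B$ are invariant).** The residual $R=Y-s(X)\sim\mathcal N(0,\tau^2)$ is independent of $X$. A cause policy changes neither the equations nor the noise values on the right of (2), so $Y^p=s(X^p)+R$.

In a linear SCM, the change in each variable that is not intervened on is a linear function of the changes in its parents. Thus $X^p$ is a function of $(X,A)$, and $R$ is independent of $(X,A,X^p)$. In both kinds of records, the qualification given features $x$ therefore has law $\mathcal N(s(x),\tau^2)$. Since $s$ depends only on $x_B$, every $S\supseteq B$ is invariant.

**Step 3 (No other set is invariant).** Let $S\not\supseteq B$. The covariance of $X$ is positive definite, so $s(X)\mid X_S\sim\mathcal N(\ell(X_S),\omega^2)$ with $\ell$ affine and $\omega>0$.

In case 1, the score given $X_S=x$ and $Y=y$ is normal with constant variance and mean
$$\ell(x)+\frac{\omega^2}{\omega^2+\tau^2}\,(y-\ell(x)).$$
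The rejection probability tends to zero as $y\to\infty$, so $\varepsilon_S=0$. Theorem 1 rules out invariance.

In case 2, suppose that $S$ is invariant. Subtracting $\alpha P$ from $Q$ shows that, among reapplicants, $Y^p\mid X_S^p\sim\mathcal N(\ell(X_S^p),\omega^2+\tau^2)$. But reapplicants satisfy $Y^p\ge s_c+R$, with $R$ independent of $X^p$. So almost surely, for all rational $y$,
$$\Phi\Big(\frac{y-\ell(X_S^p)}{\sqrt{\omega^2+\tau^2}}\Big)\le\Phi\Big(\frac{y-s_c}{\tau}\Big).$$
This fails as $y\to-\infty$. ∎

### A.3 Proof of Theorem 3

**Part 1.** In a twin, no feature depends on $Y$, so $\tilde U_Y$ is independent of $(X,A,X^p)$. Take $K(\cdot\mid x)$ to be the law of $g_Y(x,\tilde U_Y)$. The claim holds in the twin. It transfers to the true model because the joint laws agree.

**Part 2.** Let $\psi(w,\cdot)$ be the quantile function of $U_Y$ given $W=w$, and let $\zeta$ be an independent uniform variable. Then $(W,\psi(W,\zeta))$ has the same law as $(W,U_Y)$. Use $W$ and $\zeta$ as noise, and define
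$$X_E:=f_{\rm agg}(X_C,W),\qquad Y:=f_Y\big(X_C,\psi(f_{\rm agg}^{-1}(X_C,X_E),\zeta)\big).$$
In both models, $E_c=f_{\rm agg}(c,W)$ and $Y_c=f_Y(c,U)$ hold for all $c$ simultaneously. Here $U=U_Y$ in the true model and $U=\psi(W,\zeta)$ in the new one. So $(X,Y,A,X^p,Y^p)$ is the same function of $(W,U)$, the noise of the causes, and the randomness of the policy. These inputs have the same joint law in both models.

**Part 3.** One direction is part 1. For the other, assume stability with kernel $K$. The empty policy shows that $K$ is a version of the law of $Y$ given $X$.

Fix $c,c'$ and a Borel set $H$. Consider the policy that sets $X_C=c'$ for applicants with $X_C=c$ and $X_E\in H$. The remaining applicants are selected by their features, so they follow the kernel $K$. By subtraction, so do the moved applicants. Since $H$ is arbitrary and $X_C$ is independent of $(U_Y,U_E)$,
$$P(Y_{c'}\in\cdot\mid E_c,E_{c'})=K(\cdot\mid c',E_{c'}).$$
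Each injective Borel map $f_Y(c,\cdot)$ has a Borel left inverse. Let $\Pi(\cdot\mid c,e)$ be the image of $K(\cdot\mid c,e)$ under it. Applying the last display to both $(c,c')$ and $(c',c)$ gives
$$\Pi(\cdot\mid c,E_c)=P(U_Y\in\cdot\mid E_c,E_{c'})=\Pi(\cdot\mid c',E_{c'})\quad\text{a.s.}\tag{3}$$

Let $\psi(c,e,\cdot)$ be the quantile function of $\Pi(\cdot\mid c,e)$. Let $\tilde U_E$ be a copy of the pair $(U_Y,U_E)$, and let $\zeta$ be an independent uniform variable. Define
$$X_E:=E_{X_C}(\tilde U_E),\qquad Y:=f_Y\big(X_C,\psi(X_C,X_E,\zeta)\big).$$
By (3), $\psi(c,E_c,\zeta)=\psi(c',E_{c'},\zeta)$ almost surely. Given $(E_c,E_{c'})$, this variable has the same law as $U_Y$ does in the true model. Hence $(E_c,Y_c,E_{c'},Y_{c'})$ has the same law in both models, for every pair $c,c'$.

Finally, take any cause policy, and condition on its randomness and on the noise of the causes. Then $X_C=c$ is fixed, while $A$ and $X_C^p$ are functions of $E_c$. Summing over the countably many values $c'$ of $X_C^p$ shows that the joint laws agree. ∎

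## B Proofs of Section 6

### B.1 The refitting map

Under $P$, the residual of $X_J$ on $(1,Z)$ is its centered noise $U_J$, and $\mathrm{Cov}(U_J,Y)=\beta\,\mathrm{Var}(U_J)$. So the pre-recourse estimate is $\beta$.

The deficit is the $t_r$-quantile of $-Y$ given $X$. For rejected applicants it satisfies $D(X)^2\le\mathbb E[Y^2\mid X]/(1-t_r)$, so $G$ is square integrable. A record shows the values $(F+G/r)/\beta$, $Y+G/r$ and $Z$. The Frisch–Waugh–Lovell formula now gives (1), with
$$q_0=\langle G,G\rangle,\quad q_1=2\langle F,G\rangle,\quad q_2=\langle F,F\rangle,\quad n_1=\langle F+Y,G\rangle,\quad n_2=\langle F,Y\rangle.$$

Suppose that $c_1F+c_2G$ almost surely equals an affine function of $Z$. Originally accepted applicants have positive probability, a feature density, and $G=0$. This forces $c_1=0$ and the affine function to vanish. Since $G>0$ with positive probability, also $c_2=0$. The Gram matrix of $F$ and $G$ is therefore positive definite. It follows that $M>0$, that $T$ is continuous and bounded on $\mathbb R$, and that
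$$\Delta=(q_0q_2-q_1^2/4)+(n_2+q_1/2)^2>0.$$

### B.2 Proof of Theorem 4

**Part 1.** Let $r\ne r'$, with sum $\sigma$ and product $p$. Put $e_1=r'M(r)-N(r)$ and $e_2=rM(r')-N(r')$. The pair is a cycle exactly when $e_1=e_2=0$. This is equivalent to the vanishing of both
$$\frac{e_1-e_2}{r-r'}=q_2p-q_0-n_1-n_2\sigma$$
and
$$\frac{re_1-r'e_2}{r-r'}-\sigma\,\frac{e_1-e_2}{r-r'}=(q_1+n_2)p+q_0\sigma-q_0.$$
This linear system in $(p,\sigma)$ has determinant $\Delta$ and the unique solution $(v,u)$. So a cycle of period two exists exactly when $u^2>4v$, and it consists of the stated roots.

Coppel (1955) proved that if a continuous self-map of a compact interval has no point of least period two, then all its orbits converge. Applying this to a compact interval that contains $T(\mathbb R)$ completes part 1.

**Part 2.** Here $N(1)<0$, so $v<0$. For $y\in[0,1)$, the polynomial $N-yM$ has degree at most two, is positive at $0$, and is negative at $1$. It thus has exactly one root in $(0,1)$, and $\{r\in[0,1]:T(r)>y\}$ is an interval starting at $0$. Hence the clipped map $\bar T=\min(1,\max(0,T))$ is nonincreasing on $[0,1]$. It satisfies $\bar T(0)=1$, vanishes near $1$, and has a unique fixed point $r^*\in(0,1)$.

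The second iterate $\bar T^2$ has no fixed point $r\in(r^*,1)$. Otherwise $r'=\bar T(r)$ would satisfy $r'\le r^*<r$, and also $r'>0$ because $\bar T(0)=1\ne r$. Then $r,r'$ would be a cycle of $T$ with positive product, contradicting $v<0$.

Since $\bar T^2=1$ near $1$, continuity gives $\bar T^2(r)>r$ throughout $(r^*,1)$. Orbits of $\bar T^2$ in this interval therefore increase to $1$, and they reach it after finitely many steps.

Now suppose that an orbit of $T$ stays in $[0,1]$ from some round on. From then on it is an orbit of $\bar T$. It cannot visit $1$, because $T(1)<0$, so it cannot visit $(r^*,1]$. As $\bar T$ maps $[0,r^*]$ into $[r^*,1]$, the orbit must hit $r^*$. The map $T$ is nonconstant and so at most two-to-one. Only countably many initial values lead to $r^*$.

**Part 3.** With overwritten records, $(X,Y)$ has law $P$. Let $R_0=Y-\mathbb E[Y\mid X_J,Z]$. It is uncorrelated with $F$ and $Z$, and $Y-F-R_0$ is affine in $Z$. Therefore
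$$T(r)=1-\frac{\gamma r}{M(r)},\qquad\gamma=-\mathrm{Cov}(G,R_0).\tag{4}$$
Put $s_r=\tau\Phi^{-1}(t_r)\ge s_c$. Then $\mathbb E[G\mid X,Y]=\eta\,g(s(X))$, where $g(t)=(s_r-t)\mathbb 1[t<s_c]$ is nonincreasing and not constant. By joint normality,
$$\gamma=-\eta\,\mathrm{Cov}(g(s),s)\,\frac{\mathrm{Cov}(s,R_0)}{\mathrm{Var}(s)}.$$
The first covariance is negative. The second equals $\mathrm{Var}(s\mid X_J,Z)$. This is positive, since $s$ depends on a child of $Y$ (Step 1 of A.2), and that child is not among the regressors.

Thus $\gamma>0$, so $T(r)<1$ for $r>0$ and $T(r)\ge1$ for $r\le0$. All fixed points therefore lie in $(0,1)$. Moreover, $r_{k+1}>1$ requires $r_k<0$, which gives the last claim. ∎

### B.3 Proof of Theorem 5

Rescale $Y$ so that the score has variance one. This does not change $T$. Let $\tilde s$ be the centered score, and put
$$c=1-2/\pi,\qquad e=1-\kappa>0.$$
The assumptions give $G=(|\tilde s|-\tilde s)/2$. The variable $|\tilde s|$ has variance $c$, and by symmetry it is uncorrelated with every linear function of $(X,Y)$. Since $Y-s(X)$ is independent of $X$, we also have
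$$\langle F,F\rangle=\langle F,\tilde s\rangle=\langle F,Y\rangle=\rho,\qquad\langle\tilde s,\tilde s\rangle=\langle\tilde s,Y\rangle=e+\rho.$$
Hence $q_0=(c+e+\rho)/4$, $q_1=-\rho$, $q_2=n_2=\rho$, and $n_1=-\rho-e/2$. With $z=2r-1$, this yields
$$T(r)=\frac{c-ez+\rho z^2}{c+e+\rho z^2},\qquad u^2-4v=\frac{e-c}{\rho}.$$

**Part 1.** The condition $\kappa\ge2/\pi$ is $e\le c$. Apply parts 1 and 3 of Theorem 4.

**Part 2.** Let $e>c$. A fixed point lies in $(0,1)$ and satisfies
$$(1-z)(c+e+\rho z^2)=2e(1+z).$$
For $z\in[0,1)$, the left side is at most $c+e+z/4$. This is smaller than the right side, because $e>c>1/3$. So every fixed point has $r<1/2$.

At such a point, (4) gives $\gamma/M(r)=(1-r)/r$. Differentiating (4) therefore yields
$$|T'(r)|=\frac{1-r}{r}\cdot\frac{q_0-\rho r^2}{q_0-\rho r(1-r)}>1.$$
All fixed points are repelling, so a convergent orbit must hit one exactly. There are at most three fixed points, and $T$ is at most two-to-one. Only countably many orbits converge.

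**Part 3.** The sign of $T(1)$ is that of $c-e+\rho=\kappa+\rho-2/\pi$. If it is negative, apply parts 2 and 3 of Theorem 4.

Otherwise, consider $c-ez+\rho z^2$ on $[-1,1]$. If $e\ge2\rho$, its minimum is at $z=1$ and is nonnegative. If $e<2\rho$, then $\rho\le1-e$ gives $e<2/3$, and the minimum is
$$c-\frac{e^2}{4\rho}>c-\frac e2>c-\frac13>0.$$
So $T\ge0$ on $[0,1]$, and $T\le1$ there by (4). ∎

### B.4 Proof of Proposition 1

The sign of $T(1)$ is that of $\mathrm{Cov}(F+G,Y+G)$ in the records. We may replace $Y$ by the score, since their difference is independent of $(F,G)$. Work on the standardized scale and center $F$ under $P$. Then $\mathbb E[F\mid\tilde s]=\rho\tilde s$.

Among first applications, $G=0$, both variables have mean zero, and their covariance is $\rho$. Among reapplications, $\tilde s+G=\theta$ is constant, and $F+G$ has mean $-\rho\mu+\theta+\mu$. The law of total covariance gives
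$$\mathrm{Cov}(F+G,\tilde s+G)=\alpha\big[\rho+(1-\alpha)\,\theta\,(\theta+(1-\rho)\mu)\big].$$
Since $\mu>0$, this is positive if $\theta\ge0$. If $\theta<0$, rearranging gives the stated condition. In that case $\mu-|\theta|$ is the mean deficit of rejected applicants, so it is positive. ∎
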